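# A short proof and a correction of Gowda's theorem on quadratic functionals over cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Gowda asserts that, in finite dimensions, a quadratic functional bounded below on a closed convex cone attains its infimum, given a copositive-plus condition and a closedness condition. We show that the statement is false as printed. With the closedness condition corrected, we prove it by a short compactness argument that needs neither the Frank–Wolfe theorem nor convexity. We then deduce the printed statement for all functionals outside an explicit exceptional class, and give a counterexample for every functional in that class. We do the same for the application to self-adjoint linear complementarity problems.

## 1. Introduction

Throughout, $H$ is a real Hilbert space of finite dimension, $T$ is a linear operator on $H$, and $q\in H$. A *cone* is a non-empty set that is stable under multiplication by non-negative scalars. We write

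$$S=\tfrac12(T+T^*),\qquad Ax=Sx+\langle q,x\rangle q,\qquad M=\operatorname{Ker}S\cap\{q\}^\perp,$$

and study the functional

$$f(x)=\langle Tx+q,x\rangle=\langle Sx,x\rangle+\langle q,x\rangle .$$

By the Frank–Wolfe theorem [5], $f$ attains its infimum on any non-empty polyhedron on which it is bounded below. (See [3, 8, 9] for extensions.) Gowda [6, Theorem 1] states the same conclusion for a closed convex cone $K$ such that

- **(i)** $Sx=0$ whenever $x\in K$ and $\langle Sx,x\rangle=0$, and
- **(ii)** $A(K)$ is closed.

This statement cannot be proved as it stands, because it fails in $\mathbb R^3$ (see the Example in Section 2). Case 2 of the proof in [6] identifies $K+\operatorname{Ker}A$ with $K+M$, and these sets can differ when $S$ is indefinite. The hypothesis which that proof actually uses is

- **(ii′)** $K+M$ is closed.

Theorem 1 gives a short proof of attainment under (i) and (ii′). Theorem 2 recovers the printed statement for every pair $(T,q)$ for which it is true on all closed convex cones, and identifies the remaining pairs. Section 3 treats complementarity problems.

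The only earlier proof that we know is the one in [6]. It approximates $K$ by polyhedral cones, applies the Frank–Wolfe theorem to each, bounds the resulting minimisers by a limiting argument, and handles $M\cap K\ne\{0\}$ as a second case. We keep only its device of projecting onto $M^\perp$. The rest is replaced by one increasing open cover, as in the usual proof of Dini's theorem. Testing a functional along rays is also an established idea: see Eaves [4] and [9, Lemma 3] for the polyhedral case, and [1, 2, 3] for general recession methods. No result from these papers is used in our proofs.

## 2. Attainment of the infimum

**Theorem 1.** *Let $K$ be a cone satisfying* (i) *and* (ii′). *If $f$ is bounded below on $K$, or merely on each ray $\{\lambda x:\lambda\geqslant0\}$ with $x\in K$, then $f$ attains its infimum on $K$.*

**Proof.** Adding an element of $M$ to $x$ changes none of $Sx$, $\langle Sx,x\rangle$ and $\langle q,x\rangle$. We may therefore replace $K$ by its orthogonal projection onto $M^\perp$, namely $C=(K+M)\cap M^\perp$. This cone is closed by (ii′), so $\Sigma=\{d\in C:\|d\|=1\}$ is compact.

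For $d\in\Sigma$, the polynomial

$$f(\lambda d)=\lambda^2\langle Sd,d\rangle+\lambda\langle q,d\rangle$$

is bounded below for $\lambda\geqslant0$. It is not the zero polynomial, since (i) would then put the unit vector $d\in M^\perp$ in $M$. Its leading non-zero coefficient is therefore positive. Consequently the relatively open sets

$$U_\lambda=\{d\in\Sigma:\lambda\langle Sd,d\rangle+\langle q,d\rangle>0\}\qquad(\lambda>0)$$

increase with $\lambda$ and cover $\Sigma$. By compactness, $U_R=\Sigma$ for some $R>0$. Thus $f(x)>0=f(0)$ whenever $x\in C$ and $\|x\|\geqslant R$, and a minimiser of $f$ on the compact set $\{x\in C:\|x\|\leqslant R\}$ minimises $f$ on $C$. ∎

We now return to hypothesis (ii). Call the pair $(T,q)$ *exceptional* if all three of the following hold:

- **(a)** $Sv=q$ and $\langle q,v\rangle=-1$ for some $v\in H$;
- **(b)** $Se=0$ for some $e\neq0$;
- **(c)** $\langle Sw,w\rangle>0$ for some $w\in H$.

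In particular, a pair is not exceptional if $S$ is semidefinite, or if $S$ is invertible, or if $q\notin\operatorname{Ran}S$.

**Theorem 2.**

1. *If $(T,q)$ is not exceptional, then $f$ attains its infimum on every closed convex cone which satisfies* (i) *and* (ii) *and on which $f$ is bounded below.*
2. *If $(T,q)$ is exceptional, then there is a closed convex cone satisfying* (i) *and* (ii) *on which $f$ has infimum $-1/12$ and does not attain it.*

**Proof of 1.** Let $K$ be such a cone. Suppose that (a) fails. If $Ax=0$, then $\langle q,x\rangle=0$, since otherwise $v=-x/\langle q,x\rangle$ would satisfy (a). Hence $\operatorname{Ker}A=M$, and $K+M=A^{-1}(A(K))$ is closed by (ii). If instead (b) fails, then $K+M=K$ is closed. In either case Theorem 1 applies.

If (c) fails, then $f(\lambda x)\leqslant\lambda f(x)$ for $\lambda\geqslant1$. Since $f$ is bounded below on $K$, this forces $f\geqslant0$ on $K$, and $0$ is a minimiser. ∎

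**Proof of 2.** Take $v,e,w$ as in (a), (b), (c). Replacing $w$ by $w+\langle q,w\rangle v$ makes it orthogonal to $q$ and adds $\langle q,w\rangle^2$ to $\langle Sw,w\rangle$. After scaling, we may thus assume that

$$\langle Sw,w\rangle=1,\qquad \langle Sw,v\rangle=\langle q,w\rangle=0.$$

Also $\langle q,e\rangle=\langle v,Se\rangle=0$. For $x=rw+sv+te$ we obtain

$$\langle Sx,x\rangle=r^2-s^2,\qquad\langle q,x\rangle=-s,\qquad Ax=rSw. \tag{2.1}$$

Since $Sw\ne0$ and $e\neq0$, these formulae show that $w,v,e$ are linearly independent. Hence

$$K=\left\{rw+sv+te:\ s\geqslant0,\ \begin{pmatrix}r-2s&s\\ s&t\end{pmatrix}\text{ is positive semidefinite}\right\} \tag{2.2}$$

is a closed convex cone. The pairs $(r,s)$ arising from points of $K$ are exactly those with

$$r=s=0\qquad\text{or}\qquad r>2s\geqslant0. \tag{2.3}$$

On $K$, therefore, $r^2-s^2$ is non-negative and vanishes only when $r=s=0$, in which case $Sx=0$. This gives (i). The set $A(K)=\{rSw:r\geqslant0\}$ is closed, which gives (ii).

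Finally, $f(x)=0$ when $r=s=0$, and at every other point of $K$,

$$f(x)=r^2-s^2-s>3s^2-s\geqslant-\tfrac1{12}.$$

Taking $s=1/6$ and letting $r$ decrease to $1/3$ shows that the infimum is $-1/12$. ∎

**Example.** In $\mathbb R^3$, take $T(r,s,t)=(r,-s,0)$ and $q=(0,-1,0)$, and let $w,v,e$ be the standard basis. The cone (2.2) is

$$K=\{(r,s,t):s\geqslant0,\ t\geqslant0,\ r\geqslant2s,\ (r-2s)t\geqslant s^2\},$$

a variant of the cone used in [6] to show that (ii) cannot be omitted. Here $A(r,s,t)=(r,0,0)$, and all the hypotheses of [6, Theorem 1] hold. Yet $f=r^2-s^2-s$ has no minimum on $K$. Note that $\operatorname{Ker}A$ is the $(s,t)$-plane, whereas $M$ is only the $t$-axis.

**Remark.** The covering argument also proves the Banach space result sketched in [6, Section 2], without its separability assumption. Let $K$ be a closed convex cone in a reflexive space $B$, let $T:B\to B^*$ be bounded and linear, and let $q\in B^*$. Assume that:

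- the weak closure $\Sigma$ of $\{x\in K:\|x\|=1\}$ does not contain $0$;
- $\langle Tx,x\rangle$ is weakly lower semicontinuous on $K$;
- $\langle Tx,x\rangle$ and $\langle q,x\rangle$ have no common zero in $K\setminus\{0\}$;
- $f$ is bounded below on $K$.

Then $\Sigma$ is a weakly compact subset of $K\setminus\{0\}$, and the sets $U_\lambda$, defined with $T$ in place of $S$, form an increasing weakly open cover of it. So $f>0$ on $K$ outside some closed ball about $0$. On the weakly compact intersection of $K$ with that ball, $f$ attains its minimum by weak lower semicontinuity.

## 3. Consequences for linear complementarity problems

Let $K$ be a closed convex cone in $H$, and let $T=T^*$, so that $S=T$. A point $x\in K$ is *feasible* for $GLCP(T,K,q)$ if $\langle Tx+q,k\rangle\geqslant0$ for all $k\in K$. It is a *solution* if, in addition, $\langle Tx+q,x\rangle=0$. The operator $T$ is *copositive plus* on $K$ if $\langle Tx,x\rangle\geqslant0$ on $K$ and (i) holds.

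According to [6, Theorem 2], a feasible problem with $T$ self-adjoint and copositive plus is solvable under (ii). That statement needs the same correction. Because Theorem 1 asks only for a lower bound on each ray, the boundedness lemma of [6] is no longer required.

**Theorem 3.** *Let $T$ be self-adjoint.*

1. *Suppose that $T$ is copositive plus on the closed convex cone $K$ and that $GLCP(T,K,q)$ has a feasible point. If* (ii′) *holds, or if* (ii) *holds and $(T,q)$ is not exceptional, then the problem has a solution.*
2. *If $(T,q)$ is exceptional, then there is a closed convex cone $K$ satisfying* (ii), *with $T$ copositive plus on $K$, for which the problem has a feasible point but no solution.*

**Proof of 1.** Let $x_0$ be feasible, and assume (ii′) first. If $k\in K$ and $\langle Tk,k\rangle=0$, then $Tk=0$, and so $\langle q,k\rangle=\langle Tx_0+q,k\rangle\geqslant0$. Hence $g(x)=\langle Tx+2q,x\rangle$ is bounded below on each ray of $K$. Replacing $q$ by $2q$ does not change $M$, so Theorem 1 gives a minimiser $a$ of $g$ on $K$.

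For $k\in K$, the right derivative of $g(a+\lambda k)$ at $\lambda=0$ is non-negative, so $\langle Ta+q,k\rangle\geqslant0$. The derivative of $g(\lambda a)$ at $\lambda=1$ is zero, so $\langle Ta+q,a\rangle=0$. Thus $a$ is a solution.

Now assume (ii), with $(T,q)$ not exceptional. If (a) or (b) fails, then (ii′) holds, as in the proof of Theorem 2. If (c) fails, then $T$ vanishes on $K$, being copositive plus there. So $Tx_0=0$, and $0$ is a solution. ∎

**Proof of 2.** Use the cone (2.2). We have already seen that it satisfies (ii) and that $T$ is copositive plus on it. For $x=rw+sv+te$ and $k=r'w+s'v+t'e$ in $K$,

$$\langle Tx+q,k\rangle=rr'-(s+1)s'.$$

By (2.3), $x=w$ is feasible. For any feasible $x$, taking $s'=1$ and letting $r'$ decrease to $2$ gives $2r\geqslant s+1$. In particular $r>0$, so $r>2s$ by (2.3). Therefore

$$\langle Tx+q,x\rangle=r^2-(s+1)s\geqslant r(r-2s)>0,$$

and $x$ is not a solution. ∎

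**Remark.** Gowda [6] refers to his work with Seidman [7] for a direct proof of the complementarity result. Our counterexamples concern the statements printed in [6]; we make no claim about the formulations in [7].
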